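\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}

\newcommand{\cn}{{\mathcal N}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\cl}{{\mathcal C}}
\newcommand{\lo}{{\mathcal L}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The depolarising channel and the limits of permutation invariant inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much noise long permutation invariant inputs to the depolarising qubit channel can tolerate. For error probabilities $p$ between the hashing point and the no-cloning bound $1/4$, we prove that their optimal coherent information, not divided by the block length $n$, converges to that of a bosonic thermal attenuator. The limit is positive exactly below $p_*=0.21966\ldots$, the present lower bound on the capacity threshold. For $p>p_*$, blocks supported on the symmetric subspace have exponentially small quantum and private capacity, whatever outer code is used. For $p>0.2315$ and all sufficiently large $n$, both capacities are exactly zero. The proof of the last statement rests on Cartan's extension theorem and an inequality for $2\times2$ matrices.
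\end{abstract}

\begin{section}{Introduction}
In \cite{noetzel}, N\"otzel studied the action of the depolarising qubit channel on permutation invariant states, with a view to deciding when its quantum capacity is positive. The capacity is positive if the error probability $p$ is below the hashing point $p_H\approx0.1893$, and it vanishes for $p\geq1/4$ by a cloning argument \cite{bruss}.

Permutation invariant inputs have recently produced the best results in between. Building on \cite{bl}, the authors of \cite{agarwal} used the symmetric subspace to improve the lower bound of \cite{fern-whaley} on the threshold. In \cite{choir} it was shown that on states of this subspace with boundedly many excitations the channel approaches a thermal attenuator. In \cite{land} this was used to obtain positive coherent information for all
\begin{align}
p<p_*:=\tfrac34\big(1-\tfrac1{\sqrt2}\big)=0.21966\ldots
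\end{align}
These results leave open whether highly excited states, other Young frames, or entanglement between symmetric blocks can do better. The converse bound of \cite{kls} limits the coherent information of a permutation invariant input to $O(\sqrt n\log n)$ when $p>p_H$, which is too coarse to say anything about thresholds.

This work supplies converses. We determine the limit of the optimal coherent information over \emph{all} permutation invariant states for $p_H<p\leq1/4$. It is zero from $p_*$ on. For the symmetric subspace and $p>p_*$ we show that the channel is exponentially close to an antidegradable one, so that outer codes cannot raise the rate above an exponentially small level either.

Our deepest result removes the exponentially small remainder when $p>0.2315$ and $n$ is large. We use the zero capacity criterion of Zhu and Wang \cite{zhu-wang}, which asks for an exact linear identity together with an operator inequality. An approximate cloner satisfies the inequality and misses the identity by a small amount. On the symmetric subspace, repairing the identity amounts to extending a polynomial from a subvariety without increasing it much. Complex analysis reduces this to an inequality which does not involve $n$.
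\end{section}

\begin{section}{Notation}
The {\bf depolarising channel} applies each of the three Pauli matrices with probability $p/3$. We write it as
\begin{align}
\cn_\eta(X)=\eta X+q\,\tr\{X\}\eins,\qquad \eta=1-4p/3,\quad q=(1-\eta)/2 .
\end{align}
It equals its adjoint, and $\cn_\eta\circ\cn_{\eta'}=\cn_{\eta\eta'}$. The value $p_*$ corresponds to $\eta=1/\sqrt2$. The letters $C,c$ denote positive constants which do not depend on $n$ and may change from line to line.

The {\bf coherent information} of a state $\rho$ and a channel $\Phi$ with output $B$ and environment $E$ is $I_c(\rho,\Phi)=S(B)-S(E)=-S(R|B)$, where $R$ purifies $\rho$. Logarithms have base two. The hashing point is defined by $I_c(\eins/2,\cn_\eta)=0$. The {\bf quantum} and {\bf private capacities} satisfy $Q\leq P$, and $P$ is the regularised maximum of $I(X:B)-I(X:E)$ over input ensembles \cite{devetak}. A channel is {\bf antidegradable} if it is both marginals of a channel with two outputs.

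The {\bf symmetric subspace} of $(\cc^2)^{\otimes n}$ is $V_n$, and $\Phi_n=\Phi_{n,\eta}$ is the restriction of $\cn_\eta^{\otimes n}$ to $\B(V_n)$. Thus $Q(\Phi_n)$ is the best rate per block of an arbitrary outer code on symmetric blocks of length $n$. The {\bf partial trace} from $V_n$ to $V_m$ is $\lo_{n\to m}$. The {\bf cloner} \cite{werner} is $\cl_{m\to N}(X)=\frac{m+1}{N+1}\Pi_N(X\otimes\eins)\Pi_N$, where $\Pi_N$ projects onto $V_N$. For a {\bf Young frame} $\lambda$, $F_\lambda$ is the irreducible representation of $S_n$ and $P_\lambda$ the isotypical projection.

We use the following {\bf block decomposition} \cite[Theorems 1, 2, Lemmas 3, 4]{choir}. The output of $\Phi_n$ carries a Young frame $\lambda$ whose distribution does not depend on the input. The factor $F_\lambda$ is maximally mixed. With $N=\lambda_1-\lambda_2$, the channel into the other factor $V_N$ is
\begin{align}\label{blocks}
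\sum_{m=0}^N\pi_m\,\cl_{m\to N}\circ\lo_{n\to m},\qquad \pi_m\propto\binom{N+1}{m+1}\Big(\frac\eta q\Big)^m .
\end{align}
Put $T=\eta^2/(1-q)$. The pair $(N/n,m/n)$ deviates from $(\eta,T)$ by more than $\delta$ with probability at most $Ce^{-c\delta^2n}$.

The {\bf thermal attenuator} $\G_\eta$ is bosonic pure loss of transmissivity $T$, followed by the quantum limited amplifier of gain $\eta/T$. We let $I(\G_\eta)$ be the supremum of $I_c(\rho,\G_\eta)$ over states supported on finitely many Fock levels. It is finite, being at most the capacity of the pure loss channel.
\end{section}

\begin{section}{Results and their proofs}
\begin{theorem}\label{limit}
Let $p_H<p\leq1/4$, and let $J_n$ be the maximum of $I_c(\rho,\cn_\eta^{\otimes n})$ over all permutation invariant states $\rho$. Then
\begin{align}
\lim_{n\to\infty}J_n=I(\G_\eta).
\end{align}
The same limit is reached by states on $V_n$. For permutation invariant states supported on any one of the other isotypical subspaces, the coherent information tends to $-\infty$, uniformly in the state and the Young frame.
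\end{theorem}

The last sentence covers the normalised projections onto isotypical and irreducible subspaces outside $V_n$ that were considered in \cite{noetzel}. For $p\geq p_*$ the channel $\G_\eta$ is antidegradable, and for $p<p_*$ it has positive coherent information \cite[Theorem 5 and its proof]{land}. Hence $\lim J_n>0$ if and only if $p<p_*$. The next theorem strengthens the converse for the symmetric subspace.

\begin{theorem}\label{zero}
Let $p_*<p<1/4$.
\begin{enumerate}
\item[(a)] There are channels $\mathcal A_n,\mathcal R_n$ and numbers $\delta_n\in[0,1]$ with $\delta_n\leq Ce^{-cn}$ such that $\mathcal A_n$ is antidegradable and $\Phi_n=(1-\delta_n)\mathcal A_n+\delta_n\mathcal R_n$. Consequently
\begin{align}
Q(\Phi_n)\leq P(\Phi_n)\leq2\delta_n\log(n+1).
\end{align}
\item[(b)] If $p>p_1:=\frac3{112}(27-\sqrt{337})=0.23149\ldots$, then there is an $n_0(p)$ such that
\begin{align}
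Q(\Phi_n)=P(\Phi_n)=0\qquad\text{for all }n\geq n_0(p).
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{limit}, $p_*$ cannot be lowered in (a). We expect (b) to hold for all $p>p_*$, but we have not proved this. For $p_*<p\leq p_1$, exponentially small positive rates are not excluded. The number $p_1$ enters only through Lemma \ref{certificate}. Our proof gives no explicit value for $n_0(p)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{zero}(a)]
The idea is to reverse the order of trace and cloner in (\ref{blocks}). For $M\geq n\geq N$ let $\mathcal S_{N,M}=\lo_{M\to N}\circ\cl_{n\to M}$. This channel is antidegradable when $M\geq2N$, since $N$ further clones are then available.

Let $a_1,a_2$ be the annihilation operators on $\bigoplus_kV_k$, and put $D(X)=\sum_ia_iXa_i^\dagger$ and $U(X)=\sum_ia_i^\dagger Xa_i$. On $\B(V_k)$ we have $D=k\lo_{k\to k-1}$, $U=(k+2)\cl_{k\to k+1}$ and $DU-UD=2k+2$. The usual $\mathfrak{sl}_2$ reordering formula gives, on $\B(V_n)$,
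\begin{align}
D^{M-N}U^{M-n}=\sum_j\binom{M-N}j\binom{M-n}j\,j!\,\frac{(n+N+1+j)!}{(n+N+1)!}\,U^{M-n-j}D^{M-N-j}.
\end{align}
With $m=n+N-M+j$ this reads
\begin{align}\label{reorder}
\binom{M+1}{n+1}\binom MN\mathcal S_{N,M}=\sum_{m=0}^N\binom nm\binom{N+1}{m+1}\binom{M+m+1}{n+N+1}\cl_{m\to N}\circ\lo_{n\to m}.
\end{align}
(The limit $M\to\infty$ is Chiribella's identity \cite{chiribella}.) For $x>1$ and $m\leq N$,
\begin{align}
\sum_{M\geq n}\binom{M+m+1}{n+N+1}x^{-M}=x^{m-n-N}(1-1/x)^{-n-N-2}.
\end{align}
Summing (\ref{reorder}) against $x^{-M}$ therefore shows that the channel
\begin{align}
\Gamma_{N,x}\propto\sum_{m=0}^N\binom nm\binom{N+1}{m+1}x^m\,\cl_{m\to N}\circ\lo_{n\to m}
\end{align}
is a mixture of the $\mathcal S_{N,M}$, with weights $w_M\propto\binom{M+1}{n+1}\binom MNx^{-M}$.

Now insert $1=(n+1)\binom nm\int_0^1t^m(1-t)^{n-m}dt$ into (\ref{blocks}). This exhibits (\ref{blocks}) as a mixture of the $\Gamma_{N,x}$ with $x=\eta t/(q(1-t))$. Given $m$, the variable $t$ has a Beta distribution concentrated at $m/n$. Hence, outside an event of exponentially small probability, $(N/n,x)$ lies in any prescribed neighbourhood of $(\eta,x_0)$, where
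\begin{align}
x_0=\frac{\eta T}{q(1-T)}=\frac{\eta^3}{q^2(1+2\eta)}>1 .
\end{align}
The ratio
\begin{align}
\frac{w_{M+1}}{w_M}=\frac{(M+2)(M+1)}{x(M+1-n)(M+1-N)}
\end{align}
decreases in $M$. At $N=\eta n$, $x=x_0$ and $M=2N$ it tends to $4\eta/((2\eta-1)x_0)$. This exceeds one if and only if $(1-\eta)^2(1+2\eta)>\eta^2(2\eta-1)$, that is, if and only if $2\eta^2<1$.

For a small enough neighbourhood and large $n$ there is thus a $\gamma>0$ such that the ratio is at least $1+\gamma$ for all $M\leq(2+\gamma)N$. So $M<2N$ has exponentially small probability. We collect the exceptional events in $\mathcal R_n$ and the rest in $\mathcal A_n$. For small $n$ we take $\delta_n=1$.

Finally, $\Phi_n$ is a degraded version of the channel which applies $\mathcal A_n$ with probability $1-\delta_n$ and the identity otherwise, and announces its choice. Consider many uses of that channel, and condition on a pattern with $k$ identities. The environment can simulate all outputs but these $k$, so $I(X:B)-I(X:E)\leq2k\log(n+1)$. Averaging over the pattern gives the bound on $P$.
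\end{proof}

Part (b) needs three lemmas. Let $\fA$ be the algebra of permutation invariant operators on $(\cc^2)^{\otimes n}$. Equip $\kr_\eta=\B(\cc^2)\otimes\cc^2$ with the scalar product $\langle X\otimes b,Y\otimes a\rangle=b^\dagger\cn_\eta(X^\dagger Y)a$, which is definite because $q>0$. Let $W_\eta=\fA\otimes V_n\subset\kr_\eta^{\otimes n}$. This space is spanned by the vectors $(Y\otimes a)^{\otimes n}$, and $\iota\psi=\eins\otimes\psi$ defines an isometry $\iota:V_n\to W_\eta$.

A bilinear map $K:\fA\times\fA\to\B(V_n)$ defines an operator $\hat K$ on $W_\eta$ by
\begin{align}
\langle X\otimes\phi,\hat K(Y\otimes\psi)\rangle=\langle\phi,K(X^\dagger,Y)\psi\rangle .
\end{align}
We put $K^\sharp(X,Y)=K(X^\dagger,Y^\dagger)^\dagger$. We call $K$ a \emph{signed extension} of $\Phi_n$ if $K^\sharp=K$ and $K(X,\eins)=K(\eins,X)=\Phi_n^\dagger(X)$. The first lemma is the criterion of \cite{zhu-wang} in the form that we need.

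\begin{lemma}\label{criterion}
If $\Phi_n$ has a signed extension with $\|\hat K\|\leq1$, then $P(\Phi_n)=0$.
\end{lemma}
\begin{proof}
Discard the maximally mixed factors $F_\lambda$, so that the output algebra is $\fA\cong\bigoplus_N\B(V_N)$. As a left $\fA$-module, $W_\eta=\bigoplus_NV_N\otimes E_N$. Thus $\iota$ is a Stinespring isometry, and the commutant of $\fA$ acts on the environment. Define $J(Y)$ on $W_\eta$ by
\begin{align}
\langle X\otimes\phi,J(Y)(X'\otimes\psi)\rangle=\langle\phi,K(X^\dagger X',Y)\psi\rangle .
\end{align}
Then $J(Y)$ commutes with $\fA$, and
\begin{align}
J(Y^\dagger)=J(Y)^\dagger,\qquad\iota^\dagger J(Y)\iota=\iota^\dagger Y\iota,\qquad J(Y)\iota=\hat KY\iota .
\end{align}
These relations and $\|\hat K\|\leq1$ pass to tensor powers. So for any number of channel uses and any input, $J(Y)$ has the same expectation as $Y$, while $J(Y)^\dagger J(Y)$ and $J(Y)J(Y)^\dagger$ have at most the expectations of $Y^\dagger Y$ and $YY^\dagger$.

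In natural units, the Hessian of $-S$ at $\sigma>0$ in a Hermitian direction $H$ is
\begin{align}
\int_0^1\sup_Y\Big[2\,\mathrm{Re}\,\tr\{HY\}-s\,\tr\{\sigma Y^\dagger Y\}-(1-s)\tr\{\sigma YY^\dagger\}\Big]ds,
\end{align}
as one sees in an eigenbasis of $\sigma$. Inserting $J(Y)$ shows that this quantity is at least as large for the environment as for the receiver. Therefore $I_c(\cdot,\Phi_n^{\otimes k})$ is convex for every $k$. For any ensemble $(p_x,\rho_x)$ it follows that $I(X:B)-I(X:E)=I_c(\sum_xp_x\rho_x)-\sum_xp_xI_c(\rho_x)\leq0$.
\end{proof}

Consider a product of finite dimensional complex normed spaces, with points $v=(v_1,\ldots,v_r)$. An \emph{$n$-form} is a polynomial which is homogeneous of degree $n$ in each $v_i$. A nonnegative function $\varphi$ is \emph{homogeneous} if $\varphi(t_1v_1,\ldots,t_rv_r)=|t_1\cdots t_r|\varphi(v)$ for all complex $t_i$. Extension lemmas of the following kind, and this way of proving them, are known from arithmetic geometry \cite{zhang,bost}.

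\begin{lemma}\label{extension}
Let $\psi\leq\varphi$ be homogeneous. Suppose that $\psi$ is plurisubharmonic, and that $\varphi$ is continuous and positive wherever no $v_i$ vanishes. Let $Z$ be an algebraic set which is invariant under rescaling each $v_i$. For every $\gamma>0$ there is a $C$ such that, for all $n$, every $n$-form $f$ with $|f|\leq\psi^n$ on $Z$ agrees on $Z$ with an $n$-form $F$ satisfying $|F|\leq Ce^{\gamma n}\varphi^n$ everywhere.
\end{lemma}
\begin{proof}
The set $\Omega=\{\psi<1\}$ is a star-shaped pseudoconvex domain. It contains the compact set $\Sigma=\{v:\|v_1\|=\dots=\|v_r\|,\ \varphi(v)=e^{-\gamma}\}$. By Cartan's Theorem B \cite{gunning-rossi}, restriction $\mathcal O(\Omega)\to\mathcal O(Z\cap\Omega)$ is a continuous surjection of Fr\'echet spaces, and hence open. So there is a $C$ such that every holomorphic function on $Z\cap\Omega$ bounded by one has an extension to $\Omega$ which is bounded by $C$ on $\Sigma$.

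Apply this to $f$, and let $F$ be the Taylor component of multidegree $(n,\ldots,n)$ of the extension. It is obtained by averaging over the phases of the $v_i$. Hence $F=f$ on $Z$ and $|F|\leq C$ on $\Sigma$. Homogeneity gives the claim.
\end{proof}

We apply this to $v=(X,Y,b^\dagger,a)$ with $X,Y\in\B(\cc^2)$ and $a,b\in\cc^2$. The formula
\begin{align}
K[v]=\langle b^{\otimes n},K(X^{\otimes n},Y^{\otimes n})a^{\otimes n}\rangle
\end{align}
identifies bilinear maps $K$ with $n$-forms. With $x=\frac12\tr X$, $y=\frac12\tr Y$ and the norm of $\kr_\eta$, define
\begin{align}
u_\eta(v)&=b^\dagger\big(x\,\cn_\eta(Y)+y\,\cn_\eta(X)-xy\eins\big)a,\\
\varphi_\eta(v)&=\min\big\{\|X^\dagger\otimes b\|\,\|Y\otimes a\|,\ \|Y^\dagger\otimes b\|\,\|X\otimes a\|\big\},\\
Z&=\{v:X\in\cc\eins\ \text{ or }\ Y\in\cc\eins\}.
\end{align}
Both marginals of $K$ equal $\Phi_n^\dagger$ exactly when $K[v]=u_\eta(v)^n$ on $Z$. The operation $\sharp$ exchanges the two terms of the minimum, so it preserves any bound $|K[v]|\leq C\varphi_\eta(v)^n$.

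\begin{lemma}\label{certificate}
Let $\eta_1=(1+\sqrt{337})/28$, the value belonging to $p_1$. There is a homogeneous plurisubharmonic function $\psi_0\leq\varphi_{\eta_1}$ with $\psi_0=|u_{\eta_1}|$ on $Z$.
\end{lemma}
\begin{proof}
Write $\eta=\eta_1$, so that $1-2\eta^2=(1-\eta)/7$, and let $\kappa=q/\eta^2<1/2$. Put $A=\cn_\eta(Y)=y\eins+E$ and $A'=\cn_\eta(X)=x\eins+E'$. Define
\begin{align}
\psi_0=|u_\eta|^{1-2\kappa}\,|b^\dagger A'Aa|^\kappa\,|b^\dagger AA'a|^\kappa .
\end{align}
This function is homogeneous and plurisubharmonic. On $Z$ its three polynomials coincide. It is symmetric in $X$ and $Y$, so it remains to prove $\psi_0\leq\|X^\dagger\otimes b\|\,\|Y\otimes a\|$ for unit vectors $a,b$.

Let $\|\cdot\|_2$ be the Hilbert Schmidt norm and put
\begin{align}
N_0(A,a)&=\|Aa\|^2+\|Ea\|^2,\\
N_1(A,a)&=\|Aa\|^2+\tfrac12\|E\|_2^2+\tfrac17\|Ea\|^2 .
\end{align}
By the choice of $\eta$,
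\begin{align}
\|Y\otimes a\|^2=\|Aa\|^2+\kappa\|E\|_2^2+\tfrac{1-\eta}\eta\|Ea\|^2=(1-2\kappa)N_0+2\kappa N_1\geq N_0^{1-2\kappa}N_1^{2\kappa}.
\end{align}
Since $u_\eta=b^\dagger(A'A-E'E)a$, the Cauchy Schwarz inequality gives $|u_\eta|^2\leq N_0(A'^\dagger,b)N_0(A,a)$. It is therefore enough to show
\begin{align}\label{twobytwo}
|b^\dagger A'Aa|\,|b^\dagger AA'a|\leq N_1(A'^\dagger,b)\,N_1(A,a).
\end{align}

Choose a basis and phases with $a=(1,0)^T$ and $b=(\mathsf c,-\mathsf s)^T$, where $\mathsf c,\mathsf s\geq0$. The reflection $R=\left(\begin{smallmatrix}\mathsf c&-\mathsf s\\-\mathsf s&-\mathsf c\end{smallmatrix}\right)$ exchanges $a$ and $b$. With $\tilde A=RA'^\dagger R$ we have $N_1(A'^\dagger,b)=N_1(\tilde A,a)$ and
\begin{align}
b^\dagger A'Aa=(\tilde Aa)^\dagger R\,(Aa),\qquad b^\dagger AA'a=(A^\dagger b)^\dagger R\,(\tilde A^\dagger b).
\end{align}
We will find $r>0$ and a matrix $G\geq\pm R$ such that, for all $A$,
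\begin{align}\label{amgm}
r\|Aa\|^2+r^{-1}\,b^\dagger AGA^\dagger b\leq2N_1(A,a).
\end{align}
This implies $\|Aa\|(b^\dagger AGA^\dagger b)^{1/2}\leq N_1(A,a)$, and likewise for $\tilde A$. Then (\ref{twobytwo}) follows from Cauchy Schwarz.

Write $A=\left(\begin{smallmatrix}f&w\\g&f-2z\end{smallmatrix}\right)$. For $\alpha\geq2$ put $r=2-2/\alpha$ and $\beta=14\alpha/(9\alpha+14)$. Then
\begin{align}\label{rest}
N_1(A,a)-\tfrac r2\|Aa\|^2=\tfrac1\alpha|f|^2+\tfrac1\beta|g|^2+\tfrac87|z|^2+\tfrac12|w|^2 .
\end{align}
Minimising at fixed $b^\dagger A=(\mathsf cf-\mathsf sg,\ \mathsf cw-\mathsf sf+2\mathsf sz)$ shows that (\ref{rest}) is at least $b^\dagger AH^{-1}A^\dagger b$, where
\begin{align}
H=\begin{pmatrix}\mathsf c^2\alpha+t\beta&-\mathsf{cs}\,\alpha\\-\mathsf{cs}\,\alpha&t\alpha+d\end{pmatrix},\qquad t=\mathsf s^2,\quad d=2+\tfrac32t .
\end{align}
So (\ref{amgm}) holds with $G=2rH^{-1}$. The condition $G\geq\pm R$ says that the eigenvalues of $RH$ lie in $[-2r,2r]$.

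We have $\tr\{RH\}=\mathsf c(\alpha+t\beta-d)$. Choose $\alpha=2+\xi$ with $\alpha+t\beta=d$. This means $t=2\xi(32+9\xi)/(40-\xi)$, which has a solution $\xi\in[0,0.54]$ for every $t\in[0,1]$, and it gives $1.6\xi\leq t\leq1.6\xi+0.5\xi^2$. The eigenvalues of $RH$ are now $\pm\sqrt{\det H}$, with
\begin{align}
\det H=d^2-t\alpha^2=4+(2-4\xi-\xi^2)t+\tfrac94t^2 .
\end{align}
The right hand side increases in $t$ for $t\geq1.6\xi$. Hence
\begin{align}
\det H\leq4+3.2\xi+0.36\xi^2+\tfrac1{16}\xi^4\leq4+3.41\xi\leq4+\frac{16+12\xi}{(2+\xi)^2}\,\xi=4r^2,
\end{align}
because the last fraction is decreasing and exceeds $3.48$ at $\xi=0.54$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}(b)]
We have $\eta<\eta_1<1/\sqrt2$. Fix $\varepsilon>0$ with $\eta_2:=(1-\varepsilon)\eta_1>\eta$.

\emph{Step 1: an approximate extension.} By part (a) at $\eta_1$, for every $k$ there is a completely positive map $\Lambda_k$ with two outputs whose marginals both equal $\Phi_{k,\eta_1}-\delta_k\mathcal R_k$. Put $K_k(X,Y)=\Lambda_k^\dagger(X\otimes Y)$. In a Stinespring dilation of $\Lambda_k$ the operators $X\otimes\eins$ and $\eins\otimes Y$ commute. Cauchy Schwarz, applied in either order, therefore gives
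\begin{align}\label{cs}
\|\hat K_k\|\leq1,\qquad|K_k[v]|\leq\varphi_{\eta_1}(v)^k .
\end{align}

Now use the decomposition of the depolarising channel over erased subsets, as in \cite{noetzel}. Discard each of the $n$ input qubits with probability $\varepsilon$, apply $\Lambda_k$ to the $k$ remaining ones, and fill the empty positions of both outputs with maximally mixed states. The resulting map is completely positive, and $\Phi_{n,\eta_2}$ minus either of its marginals is completely positive. Its bilinear map $K'$ thus satisfies $K'^\sharp=K'$ and $\|\hat K'\|\leq1$ on $W_{\eta_2}$.

Put $\omega=xy\,b^\dagger a$. Since $u_{\eta_2}=(1-\varepsilon)u_{\eta_1}+\varepsilon\omega$, the error in the marginals is the restriction to $Z$ of
\begin{align}\label{error}
f:=u_{\eta_2}^n-K'[v]=\sum_{k=0}^n\binom nk(1-\varepsilon)^k\big(u_{\eta_1}^k-K_k[v]\big)(\varepsilon\omega)^{n-k}.
\end{align}

\emph{Step 2: the error is small compared with a plurisubharmonic weight.} Let $\psi_1$ be the upper semicontinuous regularisation of $\max\{\psi_0,\ \sup_{k\geq1}|K_k[v]|^{1/k}\}$. It is homogeneous and plurisubharmonic, and $\psi_1\leq\varphi_{\eta_1}$ by Lemma \ref{certificate} and (\ref{cs}). Put
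\begin{align}
\psi=(1-\varepsilon)\psi_1+\tfrac\varepsilon2\|X\|_2\|Y\|_2\|a\|\|b\| .
\end{align}
This is again homogeneous and plurisubharmonic. The identity
\begin{align}
\|Y\otimes a\|_{\eta_2}^2=(1-\varepsilon)\|Y\otimes a\|_{\eta_1}^2+\tfrac\varepsilon2\|Y\|_2^2\|a\|^2
\end{align}
and Cauchy Schwarz give $\psi\leq\varphi_{\eta_2}$. We claim that
\begin{align}\label{small}
|f|\leq Ce^{-cn}\psi^n\qquad\text{on }Z .
\end{align}

Normalise so that $\|a\|=\|b\|=1$ and $\|X\|_2=\|Y\|_2=\sqrt2$. Then $|\omega|\leq1$ and $\psi=(1-\varepsilon)\psi_1+\varepsilon\leq2$. On $Z$ the difference $u_{\eta_1}^k-K_k[v]$ is bounded by $2\psi_1^k$, by Lemma \ref{certificate}. It is also bounded by $\delta_k\|X\|^k\|Y\|^k$ in operator norms, because $\mathcal R_k$ is a channel. Inserting these bounds into (\ref{error}) gives
\begin{align}
|f|\leq2\big(\psi-\varepsilon(1-|\omega|)\big)^n\qquad\text{and}\qquad|f|\leq Ce^{-cn}\|X\|^n\|Y\|^n .
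\end{align}
As $|\omega|\to1$, the matrices $X,Y$ approach multiples of $\eins$ and $b$ approaches a multiple of $a$. Then $\|X\|$, $\|Y\|$ and $|u_{\eta_1}|$ tend to one, while $\psi\geq(1-\varepsilon)|u_{\eta_1}|+\varepsilon$. So the second bound proves (\ref{small}) for $|\omega|\geq1-\gamma$, with some $\gamma>0$. The first bound proves it for $|\omega|\leq1-\gamma$.

\emph{Step 3: an exact extension.} By Lemma \ref{extension} there is a bilinear map $F$ with
\begin{align}\label{pointwise}
F[v]=f\ \text{ on }Z,\qquad|F[v]|\leq Ce^{-cn}\varphi_{\eta_2}(v)^n\ \text{ everywhere}.
\end{align}
Both $f$ and $Z$ are invariant under $\sharp$, so we may replace $F$ by $(F+F^\sharp)/2$. Then $K''=K'+F$ is a signed extension of $\Phi_{n,\eta_2}$.

To bound $\|\hat F\|$, consider the $n$-form $\langle\zeta'^{\otimes n},\hat F\zeta^{\otimes n}\rangle$ on $\overline{\kr_{\eta_2}}\times\kr_{\eta_2}$, where $\hat F$ is extended by zero. By (\ref{pointwise}) it is at most $Ce^{-cn}\|\zeta'\|^n\|\zeta\|^n$ on the algebraic set where $\zeta$ and $\zeta'$ are product vectors. Apply Lemma \ref{extension} again, with both weights equal to $\|\zeta'\|\|\zeta\|$. We obtain an $n$-form which has the same values on product vectors and obeys such a bound everywhere, with a smaller $c$.

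This form represents an operator on the symmetric subspace of $\kr_{\eta_2}^{\otimes n}$ whose compression to $W_{\eta_2}$ is $\hat F$. The identity of that subspace is $\binom{n+7}7\int|\zeta\rangle\langle\zeta|^{\otimes n}d\zeta$, with the uniform probability measure on unit vectors. Hence $\|\hat F\|\leq C\binom{n+7}7^2e^{-cn}$, and $\|\hat K''\|\leq1+o(1)$.

\emph{Step 4: a contraction.} Let $\mathcal E=\cn_{\eta/\eta_2}$ and $K(X,Y)=K''(\mathcal E^{\otimes n}X,\mathcal E^{\otimes n}Y)$. This is a signed extension of $\Phi_{n,\eta}$. If $\Theta:\kr_\eta\to\kr_{\eta_2}$ maps $Y\otimes a$ to $\mathcal E(Y)\otimes a$, then
\begin{align}
\langle w',\hat Kw\rangle=\langle\Theta^{\otimes n}w',\hat K''\Theta^{\otimes n}w\rangle\qquad(w,w'\in W_\eta).
\end{align}
The map $\Theta$ is the identity on $\eins\otimes\cc^2$. The orthogonal complement of this subspace consists of the vectors $\sum_{i=1}^3(\eta^{-1}\sigma_i\otimes a_i-\eins\otimes\sigma_ia_i)$, where the $\sigma_i$ are the Pauli matrices. Their squared norm is
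\begin{align}
\frac{1-\eta}{\eta^2}\sum_i\|a_i\|^2+\frac{1-\eta}\eta\Big\|\sum_i\sigma_ia_i\Big\|^2 .
\end{align}
On these vectors $\Theta$ replaces $\eta$ by $\eta_2$, and both coefficients are strictly decreasing in $\eta$. So $\Theta$ respects the orthogonal decomposition and has norm $\theta<1$ on the complement. Consequently $\Theta^{\otimes n}$ has norm at most $\theta$ on the complement of $(\eins\otimes\cc^2)^{\otimes n}$.

The projection of $W_\eta$ onto $(\eins\otimes\cc^2)^{\otimes n}$ is $\iota V_n$, since permutation invariant operators preserve $V_n$. Hence $\|\Theta^{\otimes n}w\|\leq\theta\|w\|$ for all $w\in W_\eta$ orthogonal to $\iota V_n$. The marginal conditions say that $\hat K\iota=\hat K^\dagger\iota=\iota$. We conclude that $\|\hat K\|\leq\max\{1,\theta^2(1+o(1))\}$, which equals one for large $n$. Lemma \ref{criterion} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
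Let $J_n^0$ be the maximum over states on $V_n$. We identify Dicke states with Fock states. For a fixed finitely supported $\rho$ one has $I_c(\rho,\Phi_n)\to I_c(\rho,\G_\eta)$ \cite[Theorem 6]{choir}. So $\liminf J_n^0\geq I(\G_\eta)$.

\emph{Step 1: the symmetric subspace.} Coherent information is convex in the channel and at most $\log(n+1)$. By (\ref{blocks}) it suffices to bound $I_c(\rho,\cl_{m\to N}\circ\lo_{n\to m})$ when $(N/n,m/n)\to(\eta,T)$.

Fix a small $\varepsilon>0$ and let $r=\lfloor\varepsilon n\rfloor$. Choose finitely many unit vectors $x$ and probabilities $\nu_x$ such that $\sum_x\nu_x|x\rangle\langle x|^{\otimes(r+1)}$ is maximally mixed on $V_{r+1}$. Measure $r$ of the discarded qubits with the operators $(r+1)\nu_x|x\rangle\langle x|^{\otimes r}$, and give the outcome to the receiver. This cannot decrease $-S(R|B)$.

Given $x$, the state of $R$ and the other $n-r$ qubits is pure. By covariance we may rotate $x$ to the first basis vector. Each of these qubits is then excited with average probability $1-\frac{r+1}{r+2}$. So the conditional inputs $\rho_x$ have on average $\frac{n-r}{r+2}\leq1/\varepsilon$ excitations, and the coherent information is at most the average of $I_c(\rho_x,\cl_{m\to N}\circ\lo_{n-r\to m})$.

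Purify each $\rho_x$ by a mode $R$ with the same number distribution. We claim that replacing the last channel by $\G_\eta$ changes the joint state of $R$, $B$ and $x$ by $O(\varepsilon^{1/4})+o(1)$ in trace norm. There are three contributions.
\begin{itemize}
\item Cutting off at $k=\varepsilon^{-3/2}$ excitations costs $O(\varepsilon^{1/4})$, by Markov's inequality.
\item Below this cutoff the channel converges, as $n\to\infty$, to pure loss of transmissivity $T/(1-\varepsilon)$ followed by amplification of gain $\eta/T$ \cite[proof of Theorem 5]{choir}.
\item The Stinespring isometries of the two loss channels preserve the total photon number and have overlap $(1-O(\varepsilon^2))^j$ on the $j$th Fock state. Below the cutoff they differ by $O(\varepsilon\sqrt k)=O(\varepsilon^{1/4})$.
\end{itemize}
If $R$ is a mode of mean photon number at most $\bar n$ in two states at small trace distance $\delta$, their conditional entropies differ by $O(\delta\log((\bar n+2)/\delta))$ \cite{winter}. Thus $\limsup J_n^0\leq I(\G_\eta)+O(\varepsilon^{1/4}\log(1/\varepsilon))$. Letting $\varepsilon\to0$ gives $J_n^0\to I(\G_\eta)$.

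\emph{Step 2: short second rows.} Let $J_n^j$ be the maximum over permutation invariant states supported on the isotypical subspace of $\lambda=(n-j,j)$. Such a state $\rho$ arises by applying a uniformly random permutation $\tau$ to the product of $j$ singlets and a state $\sigma$ on $V_{n-2j}$. Pure inputs have zero coherent information, so
\begin{align}\label{holevo}
I_c(\rho,\cn_\eta^{\otimes n})=I_c(\sigma,\Phi_{n-2j})+I(\tau:B)-I(\tau:E).
\end{align}
Let $1\leq j\leq n/20$. We show that the environment learns much more about the positions of the singlets than the receiver does.

Let $\omega_\tau$ be the receiver's state given $\tau$. If a set $S$ of $4j$ sites contains the singlet positions of both $\tau$ and $\tau'$, then $\tr_S\omega_\tau=\tr_S\omega_{\tau'}$. Every output $\omega$ satisfies $q^{|S|}\tr_S\{\omega\}\otimes\eins_S\leq\omega\leq2^{|S|}\tr_S\{\omega\}\otimes\eins_S$. Hence $\omega_\tau\leq(2/q)^{4j}\omega_{\tau'}$ for all $\tau,\tau'$, and
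\begin{align}
I(\tau:B)\leq4j\log(2/q).
\end{align}

The environment groups its four-dimensional systems into $\lfloor n/3\rfloor$ triples, and tests each triple for total antisymmetry. A triple without a singlet position never passes. Indeed, its joint state with the receiver is supported on the symmetric subspace, and three qubits cannot be antisymmetric.

Consider a triple with exactly one singlet position. That system is independent of the other two, and its state is at least $\frac p3\eins$. The other two are antisymmetric with the same probability $q(1-q)$ as the corresponding output qubits. The partial trace of the antisymmetric projection on $(\cc^4)^{\otimes3}$ is $\frac23$ times that on $(\cc^4)^{\otimes2}$. So the triple passes with probability at least $c_0=\frac29p\,q(1-q)$.

For large $n$ the expected number of triples with exactly one singlet position is at least $j$. The prior probability that $k$ given triples all contain singlet positions is at most $(6j/n)^k$. So when $k$ triples pass, the posterior of $\tau$ has relative entropy at least $k\log(n/6j)$ with respect to the prior. Therefore $I(\tau:E)\geq c_0\,j\log(n/6j)$. With (\ref{holevo}) and Step 1,
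\begin{align}\label{short}
J_n^j\leq C-j\big(c_0\log(n/6j)-4\log(2/q)\big).
\end{align}
Fix $\delta\in(0,1/20]$ such that the bracket is at least one for $j\leq\delta n$. By dominated convergence, $\sum_{1\leq j\leq\delta n}2^{J_n^j}\to0$.

\emph{Step 3: long second rows.} Let $j>\delta n$, and now let $\sigma=\mathrm{diag}(1-j/n,j/n)$. We use the standard estimates behind spectrum estimation \cite{keyl-werner,cm}. They give
\begin{align}
\rho\leq\frac{P_\lambda}{\dim F_\lambda}\leq\mathrm{poly}(n)\int(U\sigma U^\dagger)^{\otimes n}dU .
\end{align}
The spectra of the receiver's and the environment's output for $U\sigma U^\dagger$ do not depend on $U$. Hence the normalised Young frames of the two outputs of $\rho$ concentrate at these spectra. The entropy of a permutation invariant state is the expectation of $\log\dim F_\mu$ over its Young frames $\mu$, up to $O(\log n)$. So, uniformly in $j$,
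\begin{align}
J_n^j\leq nI_c(\sigma,\cn_\eta)+o(n).
\end{align}

It remains to see that $I_c(\sigma,\cn_\eta)$ is negative. Let $s=(1-2j/n)^2$ be the squared length of the Bloch vector. Put $L(s)=\sum_{k\geq1}\frac{s^k}{2k(2k-1)}$ and $\alpha=\eta^2/(1-q)^2$. Diagonalising the two outputs gives, in natural units,
\begin{align}
I_c(\sigma,\cn_\eta)=\mathrm{const}-L(\eta^2s)+qL(s)+(1-q)L(\alpha+(1-\alpha)s).
\end{align}
The Taylor coefficients of $L''$ are positive and increasing, so $(1-s)L''(s)$ is increasing. The second derivative of $I_c$ in $s$ is therefore at least $L''(s)(1-T-\eta^4)$. This is positive for $\eta\leq3/4$, which includes all $p>p_H$. Since $I_c=0$ at $s=1$, convexity gives $I_c(\sigma,\cn_\eta)\leq(1-s)I_c(\eins/2,\cn_\eta)$. Hence $J_n^j\leq-cn$ for all $j>\delta n$ and large $n$.

\emph{Step 4: mixtures.} Steps 2 and 3 give $\sum_{j\geq1}2^{J_n^j}\to0$, which proves the last sentence of the theorem. A general permutation invariant state is a mixture of isotypical ones, with probabilities $w_j$. Mixing raises $S(B)$ above its average by at most $-\sum_jw_j\log w_j$, and it does not lower $S(E)$ below its average. Thus
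\begin{align}
J_n^0\leq J_n\leq\max_w\sum_jw_j\big(J_n^j-\log w_j\big)=\log\sum_j2^{J_n^j}=J_n^0+o(1),
\end{align}
and Step 1 completes the proof.
\end{proof}
\end{section}

\end{document}
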